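# The Size of Symbolic State Spaces in Bounded Integer Parameter Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic synthesis methods for parametric timed automata with bounded integer parameters terminate because their state spaces are finite. We determine how large these state spaces can be. Fix an automaton with $d$ parameters ranging over $\{0,\dots,N\}$, and let $N$ grow. Explicit enumeration of the valuations then generates polynomially many zones. We prove that the pk-extrapolation of Bezděk, Beneš, Barnat and Černá generates $\exp(\Theta(N^{(d-1)/2}))$ states in the worst case for $d\ge2$, and polynomially many for $d=1$. Two clocks suffice for the lower bound, and with $O(d)$ clocks it also holds under inclusion subsumption. For the polyhedral states that underlie the integer hull methods, the worst case is $\exp(\Theta(N^{d^2/(d+1)}))$ for every $d\ge1$, and three clocks suffice. When the bounds are written in binary, both state spaces can thus be doubly exponential in the size of the input.

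## 1 Introduction

A parametric timed automaton models a real-time system in which some deadlines and delays are still to be chosen. Parameter synthesis asks which choices satisfy a specification. If the parameters are integers with known bounds, one can run an ordinary model checker once for every valuation.

Symbolic methods try to save this effort by handling many valuations in a single state. They pay for it with a new source of repetition, since the same valuation and the same clock zone may occur in many symbolic states. The termination proofs show that this repetition is finite. We ask how large it can be.

**Related Work.** Parametric timed automata go back to Alur, Henzinger and Vardi [1], who proved reachability undecidable. Tan and Wang [17] recently showed that two clocks and two unbounded integer parameters are enough for this. Hune et al. [13] introduced constrained parametric difference bound matrices. These keep one affine bound for each clock difference, and split the set of valuations whenever a comparison is ambiguous.

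For bounded integer parameters, Jovanović, Lime and Roux [14] proved that the existence of a suitable valuation is PSPACE-complete for reachability and other properties. Their symbolic algorithms use integer hulls of polyhedra and do not split. André, Lime and Roux [2] combined integer hulls with an extrapolation, which was refined in [4]. Bezděk et al. [8] made the matrix representation finite by their *pk-extrapolation*, and solved LTL synthesis over it with the Cumulative NDFS algorithm. Later work adds subsumption [16], merging [3] and coarser abstractions [11], and evaluates them experimentally.

The finiteness proof in [8] allows all sets of valuations and all bounded integer functions on them. It therefore yields $\exp(O(N^d\log N))$ states. We are not aware of a sharper published estimate for either kind of state space, or of a superpolynomial lower bound for a fixed automaton.

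**Contribution.** We determine the worst cases for a fixed automaton, up to constant factors in the exponent.

| Method | $d=1$ | $d=2$ | $d\ge2$ |
|---|---|---|---|
| Explicit enumeration | $N^{O(1)}$ | $N^{O(1)}$ | $N^{O(1)}$ |
| pk-extrapolation | $N^{O(1)}$ | $\exp\Theta(N^{1/2})$ | $\exp\Theta(N^{(d-1)/2})$ |
| Integer hulls | $\exp\Theta(N^{1/2})$ | $\exp\Theta(N^{4/3})$ | $\exp\Theta(N^{d^2/(d+1)})$ |

Splitting creates additional states at each step, yet it strictly improves the worst case over integer hulls for every $d$. Convexity alone does not explain the second row, since the count of lattice polytopes in [7] would only give the exponent $d(d-1)/(d+1)$. The smaller exponent arises because the pk-extrapolation also limits the directions in which a set of valuations can be cut.

**Outline.** Section 2 defines the two state spaces. Sections 3 and 4 give the bounds for each of them and the automata that attain the bounds. Section 5 concludes. The proofs are in Appendices A to D.

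## 2 Preliminaries and Problem Statement

An *expression* is an affine function of the parameters $p_1,\dots,p_d$ with integer coefficients. Valuations range over $\mathit{Val}_N=\{0,\dots,N\}^d$. We write $|\cdot|$ for the Euclidean norm.

A *parametric timed automaton* (PTA) $A$ has finitely many locations, one of them initial, and clocks $x_1,\dots,x_k$ that start at $0$. Each location has an invariant. Each edge has a guard and a set of clocks to reset. Guards and invariants are conjunctions of strict or non-strict comparisons of a clock with an expression. Under a valuation, $A$ has the usual dense-time semantics. We use a reference clock $x_0=0$.

Let $M(x)$ be the largest value on $\mathit{Val}_N$ of an expression compared with $x$, or $0$ if there is no positive such value. Put $M(x_0)=0$. Let $M\ge N$ be the least integer that bounds the absolute values of all expressions of $A$ on $\mathit{Val}_N$. Constants in asymptotic notation may depend on $A$ and $d$, but never on $N$. In particular $M=\Theta(N)$.

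We first recall the construction of [13, 8]. A *constrained parametric difference bound matrix* is a pair $(C,D)$. Here $C$ is a finite set of inequalities between expressions, including $0\le p_i\le N$, and $[\![C]\!]$ is its set of integer solutions. The matrix $D$ contains a bound $x_i-x_j\prec_{ij}e_{ij}$ for all $0\le i,j\le k$, where $\prec_{ij}$ is $<$ or $\le$ and $e_{ij}$ is an expression or $\infty$. The pair denotes the set of all $(v,\eta)$ such that $v\in[\![C]\!]$ and the clock valuation $\eta$ satisfies $D$ under $v$. Three operations can split such a pair.

- *Applying a bound* compares it with the corresponding entry and keeps the tighter of the two. If the outcome depends on the valuation, both outcomes are pursued, each recorded in its own copy of $C$.
- *Canonisation* runs the Floyd–Warshall algorithm. Each of its $(k+1)^3$ steps applies a bound $e_{im}+e_{mj}$ to the entry $(i,j)$. Empty results are discarded.
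- The *pk-extrapolation* distinguishes three cases for each finite entry and records the case in $C$. If $e_{ij}>M(x_i)$, the bound becomes $<\infty$. If $e_{ij}<-M(x_j)$, it becomes $<-M(x_j)$. Otherwise it is kept.

To follow an edge, one applies the guard, canonises, resets, lets time elapse, applies the target invariant, canonises and extrapolates. Resetting and letting time elapse only copy entries or replace them by $\infty$. The initial pairs arise from the zero matrix by time elapse, the initial invariant and extrapolation.

**Definition 2.1 (Split states).** A *split state* consists of a location and the nonempty set denoted by a pair $(C,D)$ produced there in this way. The number of split states is $\mathit{Split}_A(N)$.

Pairs with the same meaning are counted once. Our lower bounds therefore hold even with a perfect state storage.

The polyhedral methods keep a single set for each path $\pi$ from the initial location. Let $Z_\pi$ consist of all $(v,\eta)$ such that $v\in\mathit{Val}_N$ and, under $v$, the clock valuation $\eta$ is reached by following $\pi$ and then waiting. Following [2], let $\mathrm{Ext}(Z)$ be the closure of $Z$ under replacing clock values above $M$ by other values above $M$.

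**Definition 2.2 (Hull states).** A *hull state* is a pair $(l,\mathrm{Ext}(Z_\pi))$, where $\pi$ ends in $l$ and $Z_\pi\neq\emptyset$. The number of hull states is $\mathit{Hull}_A(N)$.

The name has the following justification. Suppose that all comparisons are non-strict and no clock exceeds $M$. Then each clock zone of $Z_\pi$ is the convex hull of its integer points. Two paths to a location thus give the same hull state exactly when their polyhedra have the same integer hull. These integer hulls are what the algorithms of [14, 2] compare to detect convergence.

**Problem Formulation.** Determine the largest possible growth in $N$ of $\mathit{Split}_A(N)$ and $\mathit{Hull}_A(N)$, over all PTAs $A$ with $d$ parameters.

For comparison, explicit enumeration with the standard extrapolation produces at most $(N+1)^d(4M+3)^{(k+1)^2}$ zones per location. This is polynomial in $N$.

## 3 The Split State Space

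### 3.1 Upper Bound

After extrapolation, all finite entries are bounded on the current set of valuations. Hence so is every expression that can cut this set in the next step. The following notion records this property.

**Definition 3.1 (Slack).** A nonempty set $S\subseteq\mathit{Val}_N$ has *slack at most $w$* if it is the set of integer solutions of finitely many inequalities $g\ge0$, where each $g$ is an expression with $g\le w$ on $S$.

We show that the constraint sets of split states have slack $O(N)$, and then count the sets with this property.

**Theorem 3.2.** *Let $A$ be a PTA with $d$ parameters. If $d=1$, then $\mathit{Split}_A(N)\le N^{O(1)}$. If $d\ge2$, then $\mathit{Split}_A(N)\le\exp(O(N^{(d-1)/2}))$.*

Appendix A contains the proof.

### 3.2 Lower Bound

A lower bound has to keep splitting under control. If the sets of valuations were split into singletons, only polynomially many states would remain. We use the familiar encoding of counters by clock differences [1, 12] and make every delay odd, so that no delay is zero. Parity is also used to avoid ties in [17].

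A *register program* is a finite directed graph of instructions with an initial instruction. It works on registers $r_1,\dots,r_m$, initially zero. Its *capacity* $W$ is a positive integer multiple of $p_d$. An instruction adds a vector $(c_1,\dots,c_m)$ of expressions to the registers. It *blocks* unless afterwards all $r_j\ge0$ and $\sum_j r_j\le W$. An *idle* instruction adds zero.

**Encoding a Program.** The automaton has clocks $x_1,\dots,x_m,y$ and works in rounds. Each round resets these clocks in the listed order. To "reset $x$ at $e$" means to wait in a location with invariant $x\le e$ and to leave it by an edge with guard $x\ge e$ that resets $x$. Put $T=2W+m+1$.

- The first round resets $x_j$ at $j$, and $y$ at $T$.
- The round of an instruction resets $x_j$ at $T+2(c_1+\dots+c_j)$, and $y$ at $T$.

The edge that resets $y$ selects the next instruction. By induction, $x_j$ is reset at time $\sum_{i\le j}(2r_i+1)$ of a round, where $r$ denotes the new register contents. The delays of the round are therefore

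$$2r_1+1,\quad\dots,\quad 2r_m+1,\quad 2\Big(W-\sum_j r_j\Big)+1. \tag{1}$$

The round can be completed exactly when the instruction does not block.

Even in a round that cannot be completed, no clock exceeds $2T+2\sum_j|c_j|$. This is at most $U=\kappa(1+p_1+\dots+p_d)$ for some integer $\kappa$ that depends only on the program. For each clock $x$ we add an isolated location with invariant $x\le U$. Then $x$ never exceeds $M(x)$.

**Removing a Valuation.** For $w\in\mathbb N^{d-1}$, let $\mathit{Test}(w)$ be the following sequence of instructions on one register:

1. Add $p_d$, and then add $1$ a total of $|w|^2$ times.
2. For each $i<d$, subtract $p_i$ a total of $2w_i$ times. Then subtract $1$.
3. Undo all these instructions in reverse order.

**Example 3.3.** For $d=2$, the sequence $\mathit{Test}(w)$ imposes $p_2-2wp_1+w^2\ge1$. Among the points $(z,z^2)$, this inequality excludes only the one with $z=w$. Obtaining many lattice polytopes by deleting points of a paraboloid is an idea of Arnold [5].

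An *exploration with subsumption* computes a set $\Sigma$ of split states such that every initial state, and every successor of a member of $\Sigma$, is included in a member of $\Sigma$.

**Theorem 3.4.** *Let $d\ge2$.*

1. *There is a PTA $A$ with $d$ parameters and two clocks such that $\mathit{Split}_A(N)\ge\exp(\Omega(N^{(d-1)/2}))$.*
2. *There is a PTA with $d$ parameters and $O(d)$ clocks on which every exploration with subsumption stores $\exp(\Omega(N^{(d-1)/2}))$ states.*

Appendix B contains the proof. Cumulative NDFS prunes only valuations for which it has found an accepting cycle. If there is no accepting cycle, it visits all the states counted in the first part. With $d=2$ and $N=2^b$, an input of $O(b)$ bits thus leads to $2^{\Omega(2^{b/2})}$ states.

## 4 The Hull State Space

### 4.1 Upper Bound

Without splitting, the bound on a clock difference is a minimum of many expressions. Their slopes may be large even though the minimum is bounded. We therefore have to count bounded concave functions with integer slopes.

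**Theorem 4.1.** *Every PTA $A$ with $d\ge1$ parameters satisfies $\mathit{Hull}_A(N)\le\exp(O(N^{d^2/(d+1)}))$.*

Appendix C contains the proof.

### 4.2 Lower Bound

We define an automaton $H_d$ that compares a stored number $s$ with the values of arbitrary expressions. Let $W=\kappa p_1$, where the integer $\kappa$ will depend only on $d$. The clocks are $t,x,y$. Every location has the invariant $t\le2W\wedge x\le4W\wedge y\le2W$.

A round resets $x$, then $y$, then $t$. The reset of $t$ has guard $t=2W$ and leads to a common location, from which all later rounds start. Write $u$ for the time within a round at which $x$ is reset, and $W+s$ for the time at which $y$ is reset. The rounds are as follows, with $c\in\{\pm1,\pm p_1,\dots,\pm p_d\}$.

| Round | Guard for resetting $x$ | Guard for resetting $y$ | Effect |
|---|---|---|---|
| first | $t=0$ | $t\ge W$ | $u=0$ and $s\in[0,W]$ is arbitrary |
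| add $c$ | $t\le W\wedge x\le2W+c$ | $y=2W$ | the new $u$ is any number in $[0,\min(u+c,W)]$ |
| check | $x=2W$ | $y=2W\wedge x\le W$ | requires $s\le u$ |
| clear | $t=0$ | $y=2W$ | sets $u=0$ |

The value of $s$ never changes after the first round.

**Theorem 4.2.** *For every $d\ge1$ and a suitable $\kappa$, we have $\mathit{Hull}_{H_d}(N)\ge\exp(\Omega(N^{d^2/(d+1)}))$. The automaton $H_d$ has three clocks, all bounded by invariants, and only non-strict comparisons.*

Appendix D contains the proof. Together with Theorems 3.2 and 4.1, this separates the two methods on a single automaton: $H_1$ has $\exp(\Theta(\sqrt N))$ distinct integer hulls, but only polynomially many split states.

## 5 Conclusion and Future Work

We have determined the worst-case growth of two finite state spaces used in bounded integer synthesis. Both can be exponentially larger than all the zone graphs of explicit enumeration together. This happens from two parameters on for the pk-extrapolation, and from one parameter on for integer hulls.

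Our lower bounds do not cover algorithms that merge states [3], or that discard a state covered by a union of others. We also leave open whether the exponent $d^2/(d+1)$ can be attained under subsumption, and whether two clocks suffice in the second part of Theorem 3.4.

## A Proof of Theorem 3.2

We use two published results, each valid in every fixed dimension $n\ge2$.

- **Bárány and Vershik [7].** For $V\ge1$, the $n$-dimensional lattice polytopes of volume at most $V$ fall into $\exp(O(V^{(n-1)/(n+1)}))$ classes under affine automorphisms of $\mathbb Z^n$.
- **Bronshtein [9].** For $0<\varepsilon\le1$, the nonempty compact convex subsets of $[-1,1]^n$ have an $\varepsilon$-net of size $\exp(O(\varepsilon^{-(n-1)/2}))$ in the Hausdorff metric.

**Lemma A.1.** *Let $d\ge2$ and $w\ge N\ge1$. At most $\exp(O(w^{(d-1)/2}))$ subsets of $\mathit{Val}_N$ have slack at most $w$.*

*Proof.* Let $S$ be such a set, of affine dimension $n$. Choose $v_0,\dots,v_n\in S$ spanning a simplex of maximal volume. There are $(N+1)^{O(1)}$ possible tuples, so we may fix the tuple and count the sets that lead to it. Since $S$ contains all integer points of its convex hull, the tuple determines $S$ if $n\le1$.

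Let $n\ge2$. Identify the integer points of the affine hull with $\mathbb Z^n$, taking $v_0$ as the origin. Expressions restrict to affine functions with integer coefficients. Let $B$ be the matrix with columns $v_1,\dots,v_n$, and put $\Delta=|\det B|$. Maximality and Cramer's rule give

$$K:=B^{-1}\operatorname{conv}S\subseteq[-1,1]^n.$$

*Case $\Delta\le w^{(n+1)/2}$.* The volume of $\operatorname{conv}S$ is at most $2^n\Delta$. By [7], this polytope belongs to one of $\exp(O(w^{(n-1)/2}))$ classes. Each class has $(N+1)^{O(1)}$ members with vertices in $\mathit{Val}_N$, because an affine map is determined by the images of $n+1$ affinely independent vertices.

*Case $\Delta>w^{(n+1)/2}$.* Put

$$\Pi=\{a\in\mathbb R^n:\|B^{\mathsf T}a\|_\infty\le w\},\qquad \Lambda=\Pi\cap\mathbb Z^n.$$

For each defining inequality $g\ge0$ we have $|g(v_i)-g(v_0)|\le w$, so the linear part of $g$ lies in $\Lambda$. Hence $S$ is determined by the integers $m(a)=\min_{v\in S}a\cdot v$ for $a\in\Lambda$.

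As $w\ge N$, the linear parts of the original coordinates $p_i$ also lie in $\Lambda$. So $\Lambda$ contains $n$ independent vectors. Their parallelepiped lies in $n\Pi$ and contains a fundamental domain of $\mathbb Z^n$. The translates of this domain by $\Lambda$ are disjoint and lie in $(n+1)\Pi$. Therefore

$$|\Lambda|\le(2(n+1)w)^n/\Delta=O(w^{(n-1)/2}).$$

Now specify $K$ within Hausdorff distance $1/w$. By [9] there are $\exp(O(w^{(n-1)/2}))$ choices. Since $m(a)=\min_{q\in K}(B^{\mathsf T}a)\cdot q$, each choice determines every $m(a)$ within $\sqrt n$. At most $(2\sqrt n+1)^{|\Lambda|}$ possibilities remain, which proves the bound. ∎

**Lemma A.2.** *There is a constant $c$, depending only on the number of clocks, such that $[\![C]\!]$ has slack at most $cM$ for every pair $(C,D)$ produced as a split state.*

*Proof.* The inequalities $p_i\ge0$ and $N-p_i\ge0$ have slack at most $N$. Consider one successor computation, starting from $(C,D)$. Because of the preceding extrapolation, the finite entries of $D$ lie in $[-M,M]$ on $[\![C]\!]$. The same holds for the expressions of $A$ and the constants $M(x)$.

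Every expression compared during the computation is a sum of such terms, up to sign. The number of terms grows only in the $2(k+1)^3$ Floyd–Warshall steps, and each step at most doubles it. We write a strict inequality $g>0$ as $g-1\ge0$. Then every new inequality has the form $g\ge0$ with $g\le cM$ on $[\![C]\!]$. This bound persists, because constraint sets only shrink. The initial computation starts from the zero matrix and is treated in the same way. ∎

*Proof of Theorem 3.2.* Fix $S=[\![C]\!]$. On $S$, a finite entry of $D$ is determined by its values at $d+1$ or fewer affinely spanning points. These values lie in $[-M,M]$. So only $N^{O(1)}$ split states have the constraint set $S$. If $d=1$, then $S$ is one of $O(N^2)$ intervals. If $d\ge2$, Lemmas A.1 and A.2 bound the number of sets $S$. ∎

## B Proof of Theorem 3.4

**Lemma B.1.** *In the automaton of a register program, following a path $\pi$ produces exactly one split state if $Z_\pi\ne\emptyset$, and none otherwise. This state denotes $Z_\pi$.*

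*Proof.* The path determines expressions $\xi_i$ for the clock values on entering its last location, with $\xi_0=0$. It also determines an expression $\delta$ for the delay prescribed there. By (1), no delay vanishes at an integer valuation. Let $V_\pi$ be the set of valuations under which all delays of $\pi$, including $\delta$, are positive. Then

$$Z_\pi=\{(v,\xi(v)+\tau):v\in V_\pi,\ 0\le\tau\le\delta(v)\}.$$

We prove the lemma by induction, together with two further claims. First, $[\![C]\!]=V_\pi$. Second, each finite entry $(i,j)$ is non-strict and agrees on $V_\pi$ with

$$\xi_i-\xi_j+n_{ij}\delta\qquad\text{for some integer }n_{ij}. \tag{2}$$

All of this holds initially, when $\xi=0$ and $\delta=1$.

Extend $\pi$ by an edge to $\pi'$, with new data $\xi'$ and $\delta'$. The guard is $x_0-x_i\le-\xi_i-\delta$ for some $i$, so it has the form (2). The sums formed in canonisation preserve this form. The outcome of comparing two such bounds for the same entry depends only on the sign of $\delta$. Hence $V_\pi$ is not split.

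The resulting canonical matrix describes one clock valuation for each $v\in V_\pi$. After the reset and time elapse, its finite entries therefore agree with $\xi'_i-\xi'_j$. The new invariant is $x_j-x_0\le\xi'_j+\delta'$ for some $j$. All bounds in its application and in the second canonisation have the form (2) for $\xi'$ and $\delta'$. So the valuations with $\delta'>0$, which form $V_{\pi'}$, stay together.

A valuation with $\delta'<0$ gives a negative cycle. Such valuations are separated from $V_{\pi'}$ at the latest by a comparison on the diagonal, and are discarded.

The remaining matrix is canonical and denotes $Z_{\pi'}$. No clock $x$ exceeds $M(x)$, so every entry lies in $[-M(x_j),M(x_i)]$ on $V_{\pi'}$. The extrapolation thus neither splits nor changes the state. ∎

*Proof of Theorem 3.4.* Let $h=\lfloor\sqrt{N/(9d)}\rfloor$, and assume $h\ge3$. For $z\in I=\{h,\dots,3h-1\}^{d-1}$ put $q_z=(z,|z|^2)\in\mathit{Val}_N$.

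Let $w\in I$, and run $\mathit{Test}(w)$ from zero under $q_z$. The register rises to $|z|^2+|w|^2\le10|z|^2$. It then falls to $|z-w|^2-1$ and retraces its steps. With capacity $10p_d$, the test therefore blocks exactly when $z=w$.

*Part 1.* Take one register with $W=10p_d$, and allow the instructions $0,\pm1,\pm p_i$ in any order, starting with $0$. The automaton has two clocks. For $J\subseteq I$, perform $\mathit{Test}(w)$ for all $w\in J$ and then enter the idle instruction. By Lemma B.1 we reach a split state whose constraint set contains $q_z$ exactly when $z\notin J$. This gives $2^{|I|}=\exp(\Omega(N^{(d-1)/2}))$ different states.

*Part 2.* We add counters with zero tests. A counter consists of two registers $r,\bar r$, where $\bar r$ is initialised to $p_d$. Increments and decrements preserve $r+\bar r=p_d$. A zero test subtracts $p_d$ from $\bar r$ and adds it back.

Along a control path, the value of $r$ does not depend on the valuation. A path that is unblocked under some valuation is a correct computation of the counters. Conversely, the counters do not block a correct computation as long as their values are at most $p_d$.

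Consider the following program, with $n$ counters, one register for the tests, and capacity $(10+n)p_d$.

1. Guess a positive integer $g$ by incrementing a counter.
2. For every $z\in\{g,\dots,2g-1\}^{d-1}$ in lexicographic order, choose $w\in\{z,\ z+(g,0,\dots,0)\}$ and perform $\mathit{Test}(w)$.
3. Clear all counters except the one holding $g$, and repeat a final idle instruction forever.

Nested loops implement this with $n=O(d)$ counters of value at most $3g$. For $g=h$ these values are admissible under every $q_z$, since $3h\le|z|^2$.

Consider the split states at the first location of the final instruction. For $g=h$ there are $2^{h^{d-1}}$ sequences of choices. From each pair in step 2, the resulting state contains the point that was not tested and excludes the other. These states are therefore pairwise incomparable. States with $g\neq h$ are disjoint from them, because the clock differences encode $g$. So all $2^{h^{d-1}}$ states are maximal under inclusion.

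By Lemma B.1, successors in this automaton are exact, and hence monotone under inclusion. Induction on paths shows that every split state is included in a member of $\Sigma$. Thus $\Sigma$ contains all maximal states. ∎

## C Proof of Theorem 4.1

The first lemma is a standard estimate for vector partitions. Bárány and Vershik [7] count polytopes by applying an estimate of this kind to their facet normals.

**Lemma C.1.** *For $R\ge1$, there are $\exp(O(R^{d/(d+1)}))$ multisets of nonzero vectors of $\mathbb Z^d$ whose $\ell_1$-norms sum to at most $R$.*

*Proof.* For every $\sigma>0$, the number is at most $e^{\sigma R}\prod_{a\ne0}(1-e^{-\sigma\|a\|_1})^{-1}$. The logarithm of the product is

$$\sum_{j\ge1}\frac1j\sum_{a\ne0}e^{-j\sigma\|a\|_1}=\sum_{j\ge1}\frac1j\,O((j\sigma)^{-d})=O(\sigma^{-d}).$$

Take $\sigma=R^{-1/(d+1)}$. ∎

**Lemma C.2.** *Let $N\le H=O(N)$. Consider the pairs $(S,f)$ in which $S\subseteq\mathit{Val}_N$ is the set of integer points of a convex set, and $f:S\to[-H,H]$ is the restriction of a minimum of finitely many expressions. There are $\exp(O(N^{d^2/(d+1)}))$ such pairs.*

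*Proof.* Put $\rho=N^{d/(d+1)}$ and $n=\rho^d=N^{d-1+1/(d+1)}$. We describe a pair with $O(n)$ bits. Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors.

*Step 1: the boundary.* The set $S$ meets every axis-parallel line in an interval. It can thus be described with $O(N^{d-1}\log N)=o(n)$ bits. Let

$$I=\{v\in S:v\pm\mathbf e_i\in S\text{ for all }i\}.$$

There are $O(N^{d-1})$ points in $S\setminus I$, and the values of $f$ on them take another $o(n)$ bits. We fix $S$ and describe $f$ on $I$.

*Step 2: the multiset of slopes.* For each $v\in I$, choose an expression that attains the minimum at $v$. Let $a_f(v)\in\mathbb Z^d$ be its linear part. Then

$$f(v')\le f(v)+a_f(v)\cdot(v'-v)\qquad(v'\in S). \tag{3}$$

The $i$-th coordinate of $a_f(v)$ therefore lies between $f(v+\mathbf e_i)-f(v)$ and $f(v)-f(v-\mathbf e_i)$. In particular $\|a_f(v)\|_\infty\le2H$. On each axis-parallel line, $f$ is concave and has total variation at most $4H$. Consequently

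$$\sum_{v\in I}\|a_f(v)\|_1\le8dH(N+1)^{d-1}=O(\rho^{d+1}). \tag{4}$$

By Lemma C.1, the multiset $\{a_f(v):v\in I\}$ takes $O(n)$ bits. The multiplicity of zero follows from $|I|$.

*Step 3: reduction to intercepts.* Fix this multiset and one function $f_0$ that has it. For any $f$ with the same multiset, put $\psi(a)=\max_{v\in I}(f(v)-a\cdot v)$. By (3), $\psi(a_f(v))=f(v)-a_f(v)\cdot v$. Equality of the multisets gives

$$\sum_{v\in I}\big[\psi(a_{f_0}(v))+a_{f_0}(v)\cdot v-f(v)\big]=\sum_{v\in I}\big(a_{f_0}(v)-a_f(v)\big)\cdot v .$$

Every term on the left is nonnegative. Exchanging $f$ and $f_0$ shows that the right side is nonpositive. So every term on the left vanishes, as in the duality theory of the assignment problem. Hence $f$ is determined on $I$ by the integers $\psi(a)$, where $a$ ranges over the distinct slopes in the multiset. Each of these integers has absolute value $O(N^2)$.

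For each such slope $a$, fix $v_a\in I$ with $a_{f_0}(v_a)=a$. We have just shown that the maximum defining $\psi(a)$ is attained at $v_a$. Therefore

$$(a-b)\cdot v_a\le\psi(b)-\psi(a)\le(a-b)\cdot v_b .$$

Once $\psi(a)$ is known, $\psi(b)$ has at most $1+\Delta(a,b)$ possible values, where $\Delta(a,b)=(a-b)\cdot(v_b-v_a)$. This quantity does not depend on $f$.

*Step 4: finding close slopes.* Group the nonzero slopes by three data: the first index of a coordinate of largest absolute value, the sign of this coordinate, and the power of two $t$ with $t\le\|a\|_\infty<2t$. Consider one group, say with index $d$, and put $T=2^dH^{d/2}t^{(d-1)/2}$.

We claim that, for $0<\lambda\le H$, the group can be partitioned into at most $T\lambda^{-d/2}$ classes within which $\Delta\le4d\lambda$.

Put $y_a=f_0(v_a)$, $\mu_a=1/\|a\|_\infty$ and $s(a,b)=y_a+a\cdot(v_b-v_a)-y_b$. By (3), $s(a,b)\ge0$. Moreover $\Delta(a,b)=s(a,b)+s(b,a)$. Hence

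$$
\begin{aligned}
\frac{\Delta(a,b)}{2t}&\le\mu_as(a,b)+\mu_bs(b,a)\\
&=(\mu_a-\mu_b)(y_a-y_b)+\sum_{i<d}(\mu_aa_i-\mu_bb_i)(v_b-v_a)_i .
\end{aligned}\tag{5}
$$

The term for $i=d$ vanishes because $\mu_aa_d=\mu_bb_d=\pm1$.

Each of the $d$ remaining terms has the form $(P_a-P_b)(Q_a-Q_b)$, where $P$ and $Q$ range over intervals of some lengths $\alpha$ and $\beta$. We can take $\alpha\beta=2H/t$ for the first term and $\alpha\beta=2H$ for the others. Following Minty's parametrisation [15], we classify the slopes by the sum $P/\alpha+Q/\beta$. Cut its range into $q$ intervals of length $2/q$. If $a$ and $b$ fall into the same interval, the inequality $XY\le(X+Y)^2/4$ bounds the term by $\alpha\beta/q^2$.

Choose $q=\lceil\sqrt{H/\lambda}\rceil$ for the first term and $q=\lceil\sqrt{Ht/\lambda}\rceil$ for the others. The common refinement has at most $T\lambda^{-d/2}$ classes. Within a class, every term of (5) is at most $2\lambda/t$. This proves the claim.

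*Step 5: describing the intercepts.* Suppose that $m\ge2^{d+1}t^{(d-1)/2}$ slopes of the group remain. Then $\lambda=(2T/m)^{2/d}$ is at most $H$, and the claim gives at most $m/2$ classes. So two remaining slopes satisfy $\Delta\le4d(2T/m)^{2/d}$. Delete one of them, and repeat while the condition on $m$ holds.

We record $\psi$ directly for the slopes that survive, and for the zero slope. There are $O(\log N)$ groups, so this takes $O(N^{(d-1)/2}\log^2N)=o(n)$ bits. We then restore the deleted slopes in reverse order. By Step 3, a slope deleted when $m$ remained costs $O(\log(2+T/m))$ bits.

Let $j=|\log_2(t/\rho)|$. The group has $O(t^d)$ members, and by (4) it also has $O(\rho^{d+1}/t)$ members. Its size is thus at most $G=cn2^{-j}$ for a constant $c$. Since $H^{d/2}\rho^{(d-1)/2}=O(n)$, we have $T=O(n2^{dj})$. Therefore

$$\sum_{1\le m\le G}\log(2+T/m)\le G\log(2+T/G)+G=O\big(n2^{-j}(1+j)\big).$$

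There are at most $2d$ groups for each power of two $t$. Summing over all groups gives $O(n)$. ∎

*Proof of Theorem 4.1.* Fix a path $\pi$ and a set $Y$ of clocks. Introduce variables for the starting time, the times of the edges of $\pi$, and the final time. Require that $\pi$ is followed and that exactly the clocks in $Y$ finally exceed $M$. This is a system of difference constraints whose bounds are expressions.

Solvability is described by one affine inequality for each simple cycle of the constraint graph. So the valuations under which the system is solvable form a set $S$ as in Lemma C.2.

For $v\in S$, the possible final values of the clocks outside $Y$ form a zone. Its tight bound $f(v)$ on a difference $x_i-x_j$ is a shortest-path distance in the constraint graph. Thus $f$ is a minimum of expressions, one for each simple path, and $|f|\le M$ on $S$. The bound is strict exactly when $f(v)=f'(v)$, where $f'$ is the minimum of $f+1$ and the lengths of those simple paths that contain a strict constraint.

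These zones, taken for all $2^k$ sets $Y$, determine $\mathrm{Ext}(Z_\pi)$. A hull state is therefore determined by its location and a bounded number of pairs $(S,f)$ and $(S,f')$. Apply Lemma C.2 with $H=M+1$. ∎

## D Proof of Theorem 4.2

We need many expressions, each of which is the unique minimum at a valuation of its own. We place integer paraboloids in small caps along a curved surface. The caps have the scale that is familiar from integer hulls of balls [6].

**Lemma D.1.** *For every $d\ge1$ there is a constant $c$ with the following property. For all large integers $h$, there are $\Omega(h^{2d^2/(d+1)})$ pairs $(v_j,\ell_j)$ of an integer point $v_j\in[h^2/c,\,ch^2]^d$ and an expression $\ell_j$, such that*

$$0\le\ell_j(v_j)\le ch^2,\qquad \ell_i(v_j)>\ell_j(v_j)\quad(i\ne j).$$

*Proof.* It suffices to achieve $|\ell_j(v_j)|=O(h^2)$ in place of the first condition, since we can add a common constant to all expressions. For $d=1$, take $v_z=h^2+z$ and $\ell_z(p)=z^2-2z(p-h^2)$ for $0\le z\le h$. Then $\ell_z(v_{z'})=(z-z')^2-z'^2$, as required.

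Let $d\ge2$ and $r=h^{1/(d+1)}$. Write $p=(\bar p,p_d)$. For $b\in[h,2h]^{d-1}$, define an affine map $T_b=(\alpha_b,\beta_b)$ by

$$\alpha_b(p)=\frac{\bar p-b}{r},\qquad \beta_b(p)=r^{d-1}\Big(p_d-\frac{2b\cdot\bar p}{h}+\frac{|b|^2}{h}\Big).$$

Its linear part $L_b$ has determinant $1$. The function

$$\beta_b(p)-|\alpha_b(p)|^2=r^{d-1}\big(p_d-|\bar p|^2/h\big) \tag{6}$$

does not depend on $b$.

*Choosing the caps.* Call $b$ *good* if $\|L_bn\|_\infty\ge1/4$ for all nonzero $n\in\mathbb Z^d$. A violating vector $n$ has $0<\|\bar n\|_\infty<r/4$, and $2b\cdot\bar n/h$ is within $r^{1-d}/4$ of an integer. For a fixed $\bar n$ and uniformly random $b$, the latter event has probability $r^{1-d}/2$. For large $h$ there are at most $r^{d-1}$ choices of $\bar n$. So at least half of the cube is good.

A lattice of determinant $1$ with no nonzero vector shorter than $1/4$ has a basis whose lengths are bounded in terms of $d$ [10, Chap. V]. For good $b$ we can therefore choose $Q_b\in GL_d(\mathbb Z)$ such that $L_bQ_b$ and its inverse have bounded norms. We can also choose $o_b\in\mathbb Z^d$ with $T_b(o_b)$ bounded. Put $P_b=o_b+Q_b[0,1]^d$. For a constant $c_0\ge1$ that depends only on $d$,

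$$|T_b(p)|\le c_0\quad(p\in P_b),\qquad \|Q_b^{-1}(p-o_b)\|_1\le c_0(1+|T_b(p)|)\quad(p\in\mathbb R^d).$$

On every $P_b$, the function (6) has absolute value at most $2c_0^2$. As $|\bar p-b|\le c_0r$, it follows that all coordinates of the points of $P_b$ are $\Theta(h)$.

Let $K$ be a large constant. Choose a maximal set $\mathcal B$ of good points at mutual distances at least $Kr$. Comparing volumes gives $|\mathcal B|=\Omega((h/r)^{d-1})$.

Let $b\ne b'$ in $\mathcal B$ and $p\in P_{b'}$. Then $|\alpha_b(p)|\ge K-c_0$, and (6) gives $\beta_b(p)\ge|\alpha_b(p)|^2-2c_0^2$. If $K$ is large enough, we obtain

$$\beta_b(p)\ge\max(K,|\alpha_b(p)|),\qquad \|Q_b^{-1}(p-o_b)\|_1\le3c_0\beta_b(p). \tag{7}$$

*Defining the pairs.* Put $\zeta_b(p)=Q_b^{-1}(p-ho_b)$ and $\lambda=9c_0+2$. Write $\lambda h^2\beta_b(p/h)$ as an affine function of $\zeta_b(p)$ and round its coefficients to integers. The result is an expression $g_b$ with

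$$|g_b(p)-\lambda h^2\beta_b(p/h)|\le1+\|\zeta_b(p)\|_1 .$$

For $b\in\mathcal B$ and $z\in\{0,\dots,h\}^d$, define

$$v_{b,z}=ho_b+Q_bz,\qquad \ell_{b,z}=g_b-2z\cdot\zeta_b+|z|^2 .$$

There are $\Omega((h/r)^{d-1}h^d)=\Omega(h^{2d^2/(d+1)})$ pairs. Since $v_{b,z}/h\in P_b$, the coordinates of $v_{b,z}$ are $\Theta(h^2)$, and

$$|\ell_{b,z}(v_{b,z})|\le(\lambda c_0+3d)h^2. \tag{8}$$

Within one cap we have $\ell_{b,z}(v_{b,z'})-\ell_{b,z'}(v_{b,z'})=|z-z'|^2$, which is positive for $z\ne z'$.

Now let $b'\ne b$, $v=v_{b',z'}$ and $\beta=\beta_b(v/h)$. By (7), $\|\zeta_b(v)\|_1\le3c_0h\beta$. Hence

$$\ell_{b,z}(v)\ge\lambda h^2\beta-1-(1+2h)\cdot3c_0h\beta\ge2h^2\beta-1\ge Kh^2 .$$

We take $K>\lambda c_0+3d$. By (8), this value then exceeds $\ell_{b',z'}(v)$. ∎

The individual terms of these expressions can be much larger than the capacity $W$. The next lemma evaluates an expression by interleaving its terms.

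**Lemma D.2.** *For every expression $\ell$ and positive integer $E$, there is a sequence of rounds of $H_d$ with the following property. Suppose that*

$$\ell(v)\ge0,\qquad 2(1+\|v\|_1)\le E,\qquad 0\le s\le W(v)-2E.$$

*Starting with $u=0$, the sequence can be completed under $v$ exactly when $s\le\ell(v)$. It ends with $u=0$.*

*Proof.* Write $\ell=\sum_{i=0}^da_ip_i$ with $p_0=1$, and let $n=\max(1,|a_0|,\dots,|a_d|)$. The sequence has four parts.

1. Add $1$ a total of $E$ times.
2. For $j=0,\dots,n-1$ and each $i$, add $(\lfloor(j+1)a_i/n\rfloor-\lfloor ja_i/n\rfloor)\,p_i$. This is $\pm p_i$ or zero, and zeros are skipped.
3. Add $-1$ a total of $E$ times.
4. Check, and then clear.

The added terms sum to $\ell$. Hence $u\le\ell(v)$ at the check, which proves necessity.

For sufficiency, let $\sigma_m$ be the sum of the first $m$ added terms under $v$. During stage $j$ of part 2, the coefficient of $p_i$ accumulated in that part is within $2$ of $ja_i/n$. Consequently

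$$\theta_m\ell(v)\le\sigma_m\le\theta_m\ell(v)+2E,$$

where $\theta_m$ equals $0$ in part 1, $j/n$ in stage $j$ of part 2, and $1$ in part 3. The sequence $\theta_m$ is nondecreasing. So $\sigma_m\ge0$, and $\sigma_m-\sigma_{m'}\ge-2E$ for $m'\le m$.

Always choose the largest allowed value of $u$. After $m$ additions, this value is

$$\min\Big(\sigma_m,\ \min_{1\le m'\le m}\big(W(v)+\sigma_m-\sigma_{m'}\big)\Big)\ \ge\ \min(\sigma_m,\,W(v)-2E)\ \ge\ 0 .$$

Thus no addition blocks. At the check we have $u\ge\min(\ell(v),W(v)-2E)$, which is at least $s$ whenever $s\le\ell(v)$. ∎

*Proof of Theorem 4.2.* Apply Lemma D.1 with $h=\lfloor\sqrt{N/c}\rfloor$, so that all $v_j$ lie in $\mathit{Val}_N$. Put $s_j=\ell_j(v_j)+1$ and $E=2\max_j(1+\|v_j\|_1)$. Both are $O(h^2)$, whereas $W(v_j)\ge\kappa h^2/c$. We can thus fix $\kappa$, depending only on $d$, such that $s_j\le W(v_j)-2E$ for all $j$.

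For a set $J$ of indices, let $\pi_J$ consist of the first round followed by the sequences of Lemma D.2 for all $\ell_i$ with $i\in J$. All values $\ell_i(v_j)$ are nonnegative, so the lemma applies at every $v_j$ with $s=s_j$. Consider the integer point

$$p=v_j,\qquad t=0,\qquad x=2W(v_j),\qquad y=W(v_j)-s_j ,$$

which encodes $u=0$ and $s=s_j$. It belongs to $Z_{\pi_J}$ exactly when $s_j\le\ell_i(v_j)$ for all $i\in J$. By Lemma D.1, this holds exactly when $j\notin J$.

The invariants keep all clocks at most $M$, so $\mathrm{Ext}$ changes nothing. Different sets $J$ therefore give different hull states, and different integer hulls. There are $2^{\Omega(h^{2d^2/(d+1)})}=\exp(\Omega(N^{d^2/(d+1)}))$ such sets. ∎
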